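# A direct proof of the $2^k$ cut-tree theorem for parametric multi-terminal flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected network in which $k$ edge capacities vary independently. Barth, Berthomé, Diallo and Ferreira showed that $2^k$ cut-trees determine the maximum flow value and a minimum cut for every pair of vertices and every choice of these capacities. We prove this theorem by comparing two cuts in a single chain of inequalities. The proof gives values and cuts together, for bounded or unbounded capacity intervals, and uses neither critical capacities nor induction. We also show that $2^k$ trees are necessary for some networks, if the capacities are unrestricted and each reported cut must be induced by one edge of one stored tree.

*Keywords:* Multi-terminal flows; Parametric capacities; Minimum cuts; Gomory–Hu trees

## 1. Introduction

The multi-terminal flow problem asks for the maximum flow value between every two vertices of an undirected network. For fixed capacities, Gomory and Hu [1] solved it with one weighted tree, the cut-tree, which also records a minimum cut for each pair. In the parametric problem, the capacities of $k$ designated edges are left free, and the same information is wanted for all their values.

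Elmaghraby [2] studied one varying capacity, and Rado [3] considered several linearly related ones. For independent capacities, Barth, Berthomé, Diallo and Ferreira [4, Theorem 13], following [5], showed that $2^k$ cut-tree computations suffice for both flow values and minimum cuts.

Their proof is the simplest one of the full statement that we know. It starts from the shape of the flow value as a function of one capacity, and locates its breakpoint, the *critical capacity*. It then derives a one-edge formula, and shows by a separate case analysis that minimum cuts persist on each side of the breakpoint. Two edges are treated by substituting the one-edge formula into itself. Finally, an induction on $k$ is sketched for the values, and the cuts are handled by analogy.

Our contribution is to replace all these steps by one comparison. Take a minimum cut for the given parameters, lower the parametric edges that it contains, and raise the others. Any minimum cut of this extreme network turns out to be minimum for the given parameters too. No result of [4] is used, and the one-edge theory becomes a consequence of the theorem. We add an example showing that $2^k$ is best possible when cuts must be read from single tree edges.

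The ingredients have earlier sources. For a fixed source and sink, Shapley [6] analyzed the flow value as a function of two capacities. Somers and Adler [7] expressed it, for any number of capacities, through its values at certain key parameter points. (We rely on the abstract of [7] and make no comparison with its proofs.) We therefore claim no novelty for the value formula (2) below. Setting the elements of a solution to their lower bounds and all others to their upper bounds is a standard device in optimization with interval data; see Yaman, Karaşan and Pınar [8] for spanning trees. For cuts, the corresponding observation about a change to one edge is recorded as folklore by Hartmann and Wagner [9, Lemma 1]. The point of this note is that this device, applied once to all $k$ edges, proves the whole theorem.

Section 2 fixes the notation and Section 3 contains the proof. Section 4 gives two applications, and Section 5 gives the lower bound. We end with two questions.

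## 2. Definitions

### 2.1. Cuts and cut-trees

Let $G=(V,E)$ be an undirected network with $n$ vertices and capacities $c:E\to[0,\infty]$. A *cut* is a nonempty proper subset $X$ of $V$, identified with its complement. We write $\delta(X)$ for the set of edges with exactly one end in $X$, and $c(X)=\sum_{e\in\delta(X)}c(e)$ for the capacity of $X$.

For distinct vertices $s$ and $t$, an *$(s,t)$-cut* is a cut containing exactly one of them. The least capacity of an $(s,t)$-cut is denoted by $f_{s,t}$. By the Max-Flow/Min-Cut Theorem [10], this is the maximum flow value between $s$ and $t$.

**Definition 1.** A *cut-tree* for $c$ is a weighted tree on $V$ with the following property. For any distinct $s$ and $t$, each lightest edge on the tree path from $s$ to $t$ has weight $f_{s,t}$, and deleting it splits $V$ into the two sides of a minimum $(s,t)$-cut of $G$.

For finite nonnegative capacities, a cut-tree exists and can be built with $n-1$ minimum cut computations [1].

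Infinite capacities need no further computation. Replace $\infty$ by a number $M$ larger than the sum of all finite capacities. A cut of finite capacity keeps its capacity, which is below $M$, while every other cut gets capacity at least $M$. It is thus enough to compute a cut-tree after the replacement and to read each weight of at least $M$ as $\infty$.

### 2.2. Parametric and extreme capacities

Let $P\subseteq E$ be a set of $k$ *parametric* edges. Each $e\in P$ has a capacity $\lambda_e\in[\alpha_e,\beta_e]$, where $0\le\alpha_e<\beta_e\le\infty$. The other capacities are fixed. We call such a vector $\lambda$ *admissible*, and denote the resulting capacities and flow values by $c^\lambda$ and $f^\lambda_{s,t}$. The unrestricted problem is the case where every $\alpha_e=0$ and every $\beta_e=\infty$.

For $S\subseteq P$, the *extreme* capacity function $c^S$ is

$$
c^S(e)=\begin{cases}\alpha_e & \text{if } e\in S,\\ \beta_e & \text{if } e\in P\setminus S,\\ c(e) & \text{if } e\notin P.\end{cases}
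$$

Its flow values are denoted by $f^S_{s,t}$. These $2^k$ functions do not depend on $\lambda$. Finally, let

$$
d^\lambda(S)=\sum_{e\in S}(\lambda_e-\alpha_e).
$$

## 3. Effect of $k$ parametric edges on flows and cuts

### 3.1. The capacity of a single cut

**Lemma 2.** *For every admissible $\lambda$, every cut $X$ and every $S\subseteq P$,*

$$
c^\lambda(X)\le c^S(X)+d^\lambda(S), \tag{1}
$$

*with equality if $S=P\cap\delta(X)$.*

**Proof.** Passing from $c^S$ to $c^\lambda$ raises the capacities in $S$ by a total of $d^\lambda(S)$ and raises no other capacity. This gives (1). If $S=P\cap\delta(X)$, then $\delta(X)$ consists of all of $S$ and of fixed edges, so equality holds. □

### 3.2. All pairs maximum flow values and minimum cuts

**Theorem 3.** *Let $G$ be an undirected network with a set $P$ of $k$ parametric edges. For every admissible $\lambda$ and all distinct vertices $s$ and $t$,*

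$$
f^\lambda_{s,t}=\min_{S\subseteq P}\bigl(f^S_{s,t}+d^\lambda(S)\bigr). \tag{2}
$$

*If $S$ attains this minimum, then every minimum $(s,t)$-cut for $c^S$ is a minimum $(s,t)$-cut for $c^\lambda$.*

*Hence $2^k$ cut-tree computations, one for each $c^S$, give the maximum flow value and a minimum cut for all pairs of vertices and all admissible $\lambda$.*

**Proof.** Let $S$ attain the minimum on the right of (2), and let $Y$ be a minimum $(s,t)$-cut for $c^S$. Let $X$ be a minimum $(s,t)$-cut for $c^\lambda$, and put $R=P\cap\delta(X)$. Then

$$
c^\lambda(Y)\;\le\; f^S_{s,t}+d^\lambda(S)\;\le\; f^R_{s,t}+d^\lambda(R)\;\le\; c^R(X)+d^\lambda(R)\;=\;c^\lambda(X).
$$

The four steps use, in order, inequality (1) for $Y$, the choice of $S$, the fact that $X$ separates $s$ and $t$, and the equality case of (1) for $X$. Since $X$ is minimum for $c^\lambda$, every term equals $f^\lambda_{s,t}$. This proves (2) and shows that $Y$ is minimum for $c^\lambda$. By Definition 1, the $2^k$ cut-trees supply all the values $f^S_{s,t}$ and such a cut $Y$. □

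With $\alpha_e=0$ and $\beta_e=\infty$, this is Theorem 13 of [4]. The cut-trees may be chosen arbitrarily, and ties in (2) may be broken arbitrarily. Only the finite numbers $\alpha_e$ are ever subtracted, so infinite capacities are covered. The network need not remain connected when parametric edges have capacity zero.

Once the trees are stored, a query $(s,t,\lambda)$ takes $O(2^k n)$ operations. We tabulate $d^\lambda$ with $O(2^k)$ operations, find a lightest edge on the path from $s$ to $t$ in each tree, and evaluate (2). We then return the cut induced by the edge found in a minimizing tree.

The whole procedure is polynomial when $k=O(\log n)$. The introduction of [4] also speaks of polynomial time for polylogarithmic $k$. In that range the count $2^k$ gives only a quasi-polynomial bound, and we claim no more.

## 4. Applications

### 4.1. A single parametric edge

Let $P=\{e\}$, and write $f^\alpha_{s,t}$ and $f^\beta_{s,t}$ for the flow values at the two ends of the interval of $e$. Formula (2) becomes

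$$
f^\lambda_{s,t}=\min\bigl(f^\alpha_{s,t}+\lambda-\alpha,\; f^\beta_{s,t}\bigr).
$$

If $f^\alpha_{s,t}<f^\beta_{s,t}<\infty$, the flow value therefore grows with slope one up to $\lambda=\alpha+f^\beta_{s,t}-f^\alpha_{s,t}$, and is constant on the rest of the interval. By Theorem 3, any minimum cut at $\alpha$ stays minimum up to this point, and any minimum cut at $\beta$ is minimum from this point on. For the interval $[0,\infty]$, the point is the critical capacity $f^\infty_{s,t}-f^0_{s,t}$ of [4].

### 4.2. A cut-tree for intermediate capacities

The case $k=1$ of the next statement is Proposition 14 of [4], and we use the same reduction.

**Proposition 4.** *Given cut-trees for the $2^k$ extreme capacity functions, a cut-tree for any admissible $\lambda$ with $c^\lambda$ finite can be built in $O(2^k n^2)$ operations, without any flow computation.*

**Proof.** Gusfield's algorithm [11] builds a cut-tree from $n-1$ requests for an arbitrary minimum cut, with its value, between two vertices of the uncontracted network. It performs $O(n^2)$ other operations. Theorem 3 answers each request in $O(2^k n)$ operations. □

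## 5. The number of cut-trees

We say that a family of trees on $V$ *covers* a parametric network if, for all distinct $s,t$ and all admissible $\lambda$, some minimum $(s,t)$-cut for $c^\lambda$ is obtained by deleting one edge from one of the trees. Theorem 3 provides a covering family of at most $2^k$ trees.

**Proposition 5.** *For each $k\ge1$, there is a network with $k$ unrestricted parametric edges that cannot be covered by fewer than $2^k$ trees.*

**Proof.** Let $N=k2^k$, and take a path $x_0,x_1,\dots,x_N$ whose edges have capacity $k+1$. For $1\le i\le k$, add a vertex $v_i$, a parametric edge $[x_0,v_i]$ of capacity $\lambda_i$, and an edge $[v_i,x_N]$ of capacity $1$. A tree on these vertices has $N+k$ edges.

Fix $j\in\{1,\dots,N\}$ and $I\subseteq\{1,\dots,k\}$. Put $\lambda_i=2$ for $i\in I$ and $\lambda_i=1/2$ otherwise. We claim that

$$
X_{j,I}=\{x_0,\dots,x_{j-1}\}\cup\{v_i: i\in I\}
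$$

is the unique minimum $(x_{j-1},x_j)$-cut.

Its capacity is at most $2k+1$, whereas a cut containing two path edges has capacity at least $2k+2$. So a minimum cut splits the path only between $x_{j-1}$ and $x_j$. Each $v_i$ then contributes $1$ if it lies with $x_0$, and $\lambda_i$ if it lies with $x_N$. The first choice is strictly cheaper for $i\in I$, and the second for $i\notin I$. This proves the claim.

The $N2^k$ sets $X_{j,I}$ are distinct and all contain $x_0$, so they are distinct cuts. A covering family must induce all of them. However, $2^k-1$ trees induce at most

$$
(2^k-1)(N+k)=N2^k-k
$$

cuts. □

With $N=k$, the same construction has $2k+1$ vertices and needs at least $k2^k/(2k)=2^{k-1}$ trees. These bounds concern covering families only. They do not restrict other data structures, or methods that report only flow values.

## 6. Open problems

Two questions are not settled here. The network of Proposition 5 has exponentially many vertices in $k$. Can all $2^k$ trees be necessary when $n$ is polynomial in $k$? Also, the extreme networks can be ordered so that consecutive ones differ in one edge, which allows cuts to be reused as in [4,9]. How many minimum cut computations can such reuse save in the worst case?
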